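# The Depth of Far-Sighted Recursive Modeling of a Best-Response Teammate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in an ad hoc team can lead a teammate that best-responds to its last $m$ actions. The teammate may anticipate being led, the leader may anticipate that, and so on. We study how long this recursion keeps changing behavior in a repeated two-agent common-payoff matrix game. Each level plans optimally against the level below, with discount factor $\gamma>0$, and changes an action only for a strict gain. For fixed memory we prove a dichotomy. If $m=1$ and $\gamma<1$, the recursion stabilizes within $O(x^5\log x/(1-\gamma))$ levels for all payoffs, where $x$ is the number of the leader's actions. In every other case it can last $2^{\Omega(x)}$ levels, using payoffs of exponential size, and for rational $\gamma$ its limit is PSPACE-complete to evaluate. When memory may grow, for each rational $\gamma>0$ a single matrix has depth $2^{\Theta(m)}$ for large odd $m$, and its limit is EXPTIME-complete to evaluate.

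## 1 Introduction

Agents that meet without prior coordination must rely on models of one another. Consider two rescue robots from different manufacturers that have settled into an inefficient way of moving debris. One sees a better way and begins to change its behavior gradually, so that the other can follow. If the second robot understands this plan, it can meet each change as it happens. If the first robot expects that, it can afford larger changes. A designer has to decide how many such layers of reasoning to build in.

Stone, Kaminka and Rosenschein [15] formalized the first layer. In their model, *Agent B* best-responds to a window of *Agent A*'s recent actions, and Agent A finds the cheapest way to lead the team to the best joint action. They left open what happens when the teammate also plans ahead against a model of the leader, which calls for recursive modeling. Agmon, Barrett and Stone [1] later studied nested one-shot best responses, and found that in two-agent teams the number of useful models is linear in the number of actions.

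In this paper, every level of the recursion plans for the whole future. The table summarizes our results on the worst-case depth at which the recursion stabilizes, and on the complexity of evaluating its limit. Here $x$ is the number of Agent A's actions and $m$ is the teammate's memory. The discount factor $\gamma$ is fixed, and it is rational in the complexity results.

| | $0<\gamma<1$ | $\gamma=1$ |
|---|---|---|
| $m=1$ | $O(x^5\log x/(1-\gamma))$; polynomial time | $2^{\Theta(x)}$; PSPACE-complete |
| fixed $m\ge2$ | $2^{\Omega(x)}$; PSPACE-complete | $2^{\Omega(x)}$; PSPACE-complete |
| one fixed matrix, growing odd $m$ | $2^{\Theta(m)}$; EXPTIME-complete | $2^{\Theta(m)}$; EXPTIME-complete |

With one step of memory, the useful depth is governed by the planning horizon $H=1/(1-\gamma)$. The upper bound is linear in $H$, and games with $O(\log H)$ actions attain it up to polylogarithmic factors. With two steps of memory, any positive discount factor allows exponential depth. The exponential bounds for fixed memory necessarily use large payoffs, while the last row does not.

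Section 2 defines the recursion and gives an example. Section 3 proves the results. Section 4 discusses related work, and Section 5 concludes.

## 2 Formalism and Example

Agents A and B repeatedly play an $x\times y$ common-payoff matrix $M$, with A choosing rows and B choosing columns. The *loss* of a joint action is $c(a,b)=\max M-M[a,b]$, and $r(a)=\min_b c(a,b)$. The *cost* of a play is $\sum_{t\ge0}\gamma^t c(a_t,b_t)$. The setting of [15] is $\gamma=1$.

A *state* consists of the last $m$ joint actions, and a *policy* maps states to actions. The *window* $h$ of a state lists A's last $m$ actions. We write $ha$ for the window after A plays $a$.

At **level 0**, Agent B plays a column that minimizes the sum of its losses against the rows in the window. **Level $j+1$** is a policy of the other agent that is optimal, from every state, against level $j$. An action is optimal if it attains the minimum in Bellman's equation. An agent keeps its action from two levels earlier whenever that action is still optimal, and other ties go to the lowest index.

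Let $g_k$ be B's policy at level $2k$, and let $f_k$ be A's policy at level $2k+1$. Let $W_k$ be the cost of the pair $(f_k,g_k)$, and $V_k$ the cost of $(f_k,g_{k+1})$. Since A can repeat a row of an optimal joint action, $W_0\le m\max c$.

For example, the matrix $M1$ of [15] has the following losses.

| | $b_0$ | $b_1$ | $b_2$ |
|---|---|---|---|
| $a_0$ | 15 | 39 | 40 |
| $a_1$ | 30 | 10 | 30 |
| $a_2$ | 40 | 7 | 0 |

Take $m=\gamma=1$ and start from window $a_0$. At level 1, A plays $a_1$ and then $a_2$, at cost $30+7$. At level 2, B anticipates both moves, and the cost falls to 10. At level 3, A expects $b_1$ and goes directly to $a_2$, at cost 7. At level 4, B anticipates this too, and the cost is 0.

**Lemma 1.** *All $f_k$ and $g_k$ depend only on the window, and $g_{k+1}(h)$ is a best response to the row $f_k(h)$. Moreover $W_k\ge V_k\ge W_{k+1}$. If $f_{k+1}(h)\ne f_k(h)$, then $V_{k+1}(h)<V_k(h)$. If $f_{k+1}=f_k$, then A's policy never changes again.*

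*Proof.* Against a policy that depends only on the window, A faces a decision problem on windows. Against such a policy of A, Agent B cannot affect future windows, so its optimal actions are those minimizing the immediate loss. This proves the first statement by induction. The inequalities hold because each level is optimal. If A abandons $a=f_k(h)$, the tie rule gives
$$V_{k+1}(h)\le W_{k+1}(h)<r(a)+\gamma W_{k+1}(ha)\le V_k(h).$$
The last statement also follows from the tie rule. ∎

Since $f_k$ determines $V_k$, an abandoned policy never returns. We define the **depth** $D$ as the least $k$ with $f_{k+1}=f_k$, so the recursion stabilizes after $2D+O(1)$ levels. We call $V_D$ the **limit cost**.

Three bounds are immediate.

- If $\gamma=0$, each window undergoes its own best-response process, so $D<x$.
- If $m=\gamma=1$, each $V_k(a)$ is the sum of $r$ over a set of rows, so $D\le x2^x$.
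- If the losses are integers of size at most $L$, then
$$D\le mLx^m. \tag{1}$$
Indeed, for $k<D$ we have $g_{k+1}(h)\ne g_k(h)$ at some $h$, and there $V_k(h)\le W_k(h)-1$.

## 3 Depth of the Recursion and Analysis

We divide the analysis according to the teammate's memory. Section 3.1 gives the polynomial bound, and Section 3.2 treats all other cases of fixed memory. Section 3.3 lets the memory grow, and Section 3.4 adds random actions.

### 3.1 Discounted Play with 1-Step Memory

When $m=1$, windows are rows. Against level 0, Agent A can repeat its last action forever without ever being miscoordinated. This fallback constrains all later levels.

**Theorem 1.** *If $m=1$, $\gamma<1$ and $x\ge2$, then every real payoff matrix has $D=O(x^5\log x/(1-\gamma))$.*

*Proof.* Put $\rho(a)=r(a)/(1-\gamma)$ and $\sigma_k(a)=\rho(a)-V_k(a)$. The fallback gives $V_k(a)\le W_0(a)\le\rho(a)$. Hence $\sigma_k(a)$ is nonnegative, and it is nondecreasing in $k$. If $f_k(a)=a'$, then $V_k(a)=r(a')+\gamma V_k(a')$, or equivalently
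$$\sigma_k(a)=\rho(a)-\rho(a')+\gamma\sigma_k(a'). \tag{2}$$
A *block* is an interval $[k_0,k_1]$ with $k_1=k_0+x^2\le D$. Row $a$ *grows* in the block if $\sigma_{k_1}(a)>0$ and $\sigma_{k_0}(a)\le\gamma\sigma_{k_1}(a)$.

**Step 1: some row grows in every block.** Suppose none does. Form the graph with edges $a\to f_k(a)$ for all $k$ in the block. Summing (2) around a cycle and using monotonicity gives $\sum\sigma_{k_0}\le\gamma\sum\sigma_{k_1}$ over its rows. Since no row grows, $\sigma_{k_1}=0$ on the cycle. Thus $V_k$ is constant there throughout the block.

Give rank 0 to rows on cycles. Give each other row a rank one greater than the largest rank of its out-neighbors. We claim that $V_k(a)$ is constant on $[k_0+jx,k_1]$ when $a$ has rank $j$.

Let $j\ge1$ and $k'=k_0+(j-1)x$. By induction, the out-neighbors of $a$ have constant $V_k$ on $[k',k_1]$. By Lemma 1, their $W_k$ equals the same constant for $k'<k\le k_1$. On $[k',k_1]$, the value $V_k(a)$ is determined by $f_k(a)$ and falls whenever that action changes. There are therefore at most $x-1$ changes.

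Now suppose $f_k(a)=f_{k-1}(a)$ with $k'<k<k_1$. Then $g_{k+1}(a)=g_k(a)$, so every out-neighbor is exactly as attractive at $k+1$ as at $k$. Since $f_{k+1}(a)$ is an out-neighbor, the tie rule gives $f_{k+1}(a)=f_k(a)$. The changes are thus consecutive and end before $k'+x$, which proves the claim.

All ranks are below $x$. Hence $V_{k_1}=V_{k_1-1}$ and $f_{k_1}=f_{k_1-1}$, contradicting $k_1\le D$.

**Step 2: each row grows rarely.** Let $H=\lceil1/(1-\gamma)\rceil$, so that $\gamma^H<1/2$. Suppose $a$ grows in $HN$ non-overlapping blocks. Then $\sigma_k(a)$ takes positive values $s_1,\dots,s_N$ with $s_{i+1}\ge2s_i$. Their $2^N$ subset sums are distinct.

By (2), $\sigma_k$ vanishes on every cycle of the map $f_k$. Iterate (2) from $a$ until such a cycle is reached. This expresses each $s_i$ as a $\{-1,0,1\}$-combination of the $x^2$ numbers $\gamma^j\rho(a')$ with $0\le j<x$. Therefore $2^N\le(2N+1)^{x^2}$, and $N=O(x^2\log x)$.

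There are $x$ rows, so there are $O(Hx^3\log x)$ non-overlapping blocks, each of length $x^2$. ∎

Each level requires solving one Markov decision problem. For fixed rational $\gamma<1$, the limit can thus be computed in polynomial time.

### 3.2 Longer Teammate Memory, or No Discounting

Throughout this section, $m$ and $\gamma\in(0,1]$ are fixed, with **$m\ge2$ or $\gamma=1$**. Put $\beta=\gamma^{m+1}$. We first show that the recursion can simulate a certain kind of network. We then build networks that count and compute.

#### Networks

A *network* has nodes $1,\dots,N$ and a ground $\bot$. Each node $s$ has an integer height $d(s)$, and $d(\bot)=0$. Each node also has finitely many *options*. An option $o$ of $s$ has a target $\tau(o)$, a reward $R(o)$, an integer length $\ell(o)\ge1$, and a factor
$$\mu(o)=\beta^{\ell(o)+d(\tau(o))-d(s)},$$
which must be at most 1. Some ordered pairs of distinct options of a node are *switches*, each with a threshold $\theta>0$. When $\gamma=1$, we require unit lengths, integer rewards, and negative total reward on every cycle of options.

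A *configuration* $\pi$ selects one option at each node. Its values are given by
$$v(\bot)=0,\qquad v(o)=R(o)+\mu(o)v(\tau(o)),\qquad v(s)=v(\pi(s)).$$
A sequence $\pi_0,\dots,\pi_T$ is a *run* if the following hold for some $\eta\in(0,1]$ that is no larger than any threshold.

- **(R1)** In each $\pi_t$, the path from every node reaches $\bot$.
- **(R2)** A node changes its option only along a switch. We say that it *fires at $t$* if $\pi_{t+1}(s)\ne\pi_t(s)$. For $t<T$ and each switch $(\pi_t(s),o)$, the *gain* $v_t(o)-v_t(s)$ equals $\theta$ if $o=\pi_{t+1}(s)$, and is at most $\theta-\eta$ otherwise.
- **(R3)** If $s$ fires at $t$, the $\pi_{t+1}$-path starting at its abandoned target contains at most one node that fires at $t$. Any such node has a smaller number than $s$.

To turn a network into a game, we introduce *core rows*. There is a row $[s]$ for each node and a row $[\bot]$. Each option $o$ has a chain of $\ell(o)(m+1)-1$ rows, the first of which is $[o]$.

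The configuration $\pi_t$ defines a successor map $n_t$. It sends $[s]$ to $[\pi_t(s)]$, moves along each chain, and sends the last row of $o$'s chain to $[\tau(o)]$. It sends $[\bot]$ to a special row $*$.

Give the rows $[s]$ and $[\bot]$ *position* 0, and the $j$th row of a chain position $j$, modulo $m+1$. A window is *regular* if it consists of core rows with consecutive positions.

**Lemma 2.** *For every network with a run, there is a matrix with $O(m\sum_o\ell(o))$ rows and columns and a unique optimal joint action such that $f_{t+1}(h)=n_t(a)$ for all $0\le t\le T$ and all regular windows $h$ ending in $a$.*

*Proof.* Let $C=\lceil4(m+1)N^2/\eta\rceil$. We first prescribe the row minima. Set $r(*)=0$, and set $r=1$ on all core rows except the rows $[o]$. For an option $o$ of $s$, set
$$r([o])=\Phi(s)-\beta^{\ell(o)}\Phi(\tau(o))-C\beta^{d(s)}R(o)-\sum_{j=1}^{\ell(o)(m+1)-1}\gamma^j .$$
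Here $\Phi(\bot)=0$, and $\Phi$ is chosen so that $r([o])\ge1$. If $\gamma<1$, a large constant on the nodes suffices. If $\gamma=1$, let $\Phi(s)$ be the greatest weight of a path of options from $s$ to $\bot$, with weights $CR(o)+m+1$. This is finite because all cycles have negative weight.

Give each switch $(o,o')$ of node $s$ the positive *fee* $\beta^{d(s)}(C\theta-s)$. Put
$$P=1+\sum_{a\text{ core}}(r(a)+1)+\sum\text{fees},\qquad G=4mP,\qquad \Omega=9m^2P.$$
Add a row $a^+$ for each core row $a$. There is one column named after each row, and a further column $\langle a\rangle$ for each core row. All losses are $\Omega$ except the following.

| Column | Rows and their losses |
|---|---|
| core $a$ | $a$: $r(a)$. $\ a^+$: $2P$. If $a=[o]$, then for each switch $(o,o')$, row $[o']$: $r([o'])$ plus the fee. |
| $a^+$ | $a^+$: $P$. $\ n_0(a)$: $r(n_0(a))+1$. If $a\ne[\bot]$, row $*$: $P$. |
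| $\langle a\rangle$ | $a^+$: $2P$. Row $a$, and all core rows in the $m-1$ positions before that of $a$: $G$. |
| $*$ | $*$: $0$. $\ [\bot]$: $2$. Other core rows: $2G$. |

The unique best response to each row is its own column. Only $(*,*)$ has zero loss. So even for $\gamma=1$, we may verify optimality by checking Bellman's equation with zero cost at the window of all $*$'s.

**Closing windows.** Call a window *closing* if it arises from a regular window ending in $[\bot]$ by playing $*$ at least once. We claim that $g_0=*$ there. This is clear if the window has no core row. If it has exactly one, column $*$ totals 2 and every other column totals at least $P>2$. If it has more, column $*$ totals at most $2mG<\Omega$, while every other column meets an entry $\Omega$. Hence both agents play $*$ in closing windows at every level, at zero cost.

**Level 1.** We show that $f_0(h)=a^+$ for every regular $h$ ending in $a$.

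*Case 1: $m\ge2$.* Column $\langle a\rangle$ totals $mG$ against $h$. Column $*$ totals at least $2(m-1)G+2>mG$. Every other column meets an entry $\Omega$, because $h$ occupies $m$ of the $m+1$ positions and ends in $a$. So $g_0(h)=\langle a\rangle$, and any action other than $a^+$ costs at least $G$.

Suppose that A plays $a^+$ for $m$ rounds and then $*$ forever. Against each resulting window, one of the columns $\langle a\rangle,a^+,*$ totals less than $\Omega$. So B's column has no entry $\Omega$ in a row of the window. Each $a^+$ therefore loses at most $2P$. The first $*$ meets column $a^+$, and each of the first $m$ plays of $*$ loses at most $P$. The total is at most $3mP<G$.

*Case 2: $m=\gamma=1$.* Consider the policy $a\mapsto a^+\mapsto *$. For $a\ne[\bot]$, it costs $3P$ from $a$ and $P$ from $a^+$. For $a=[\bot]$, it costs $2P+1$ and $1$, respectively. By the table, every other first action followed by this policy costs strictly more.

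**Level 3.** Now $g_1(h)=a^+$. The only row with loss below $P$ in this column is $n_0(a)$. Following $n_0$ to $*$ costs less than $P$, by (R1). Hence $f_1(h)=n_0(a)$.

**Higher levels.** Suppose $f_{t+1}$ follows $n_t$, where $t<T$. Then $g_{t+2}(h)=n_t(a)$. Following $n_t$ costs less than $P$, so A uses no entry of size $P$ or more. After $[\bot]$ it plays $*$, at zero cost. Its only remaining decisions come after a row $[s]$, where it either takes $\pi_t(s)$ or pays a fee to take a switch.

Define $u(\bot)=0$ and, with $o=\pi_{t+1}(s)$,
$$u(s)=s\cdot\mathbf 1[s\text{ fires at }t]+\mu(o)u(\tau(o)).$$
Then $0\le u\le N^2$. We claim that the optimal cost after $[s]$ is $\Phi(s)-\beta^{d(s)}(Cv_t(s)+u(s))$. With these continuation costs, taking option $o$ costs $\Phi(s)-\beta^{d(s)}(Cv_t(s)+\alpha(o))$, where
$$\alpha(o)=\begin{cases}\mu(o)u(\tau(o))&\text{if }o=\pi_t(s),\\ C(\text{gain}-\theta)+s+\mu(o)u(\tau(o))&\text{for a switch to }o.\end{cases}$$
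For $o=\pi_{t+1}(s)$, we have $\alpha(o)=u(s)$. For any other switch, $\alpha(o)\le-C\eta+N+N^2<0$. For an abandoned option, (R3) gives $\alpha(o)\le s-1<u(s)$. Thus Bellman's equation holds, and $\pi_{t+1}(s)$ is the unique optimal choice. ∎

#### A counter

**Lemma 3.** *For all large $n$, there is a network of total option length $O(n)$ with a run of length $T=2^{n+2}$ in which some node fires at every time $t<T$.*

*Proof.* A node $Z$ will have value $t$ at time $t$. Its path passes through nodes $X$ that supply the binary digits of $t$. Each digit node is advanced while it is out of use. Nodes $Y$ tell it when, by carrying a discounted copy of the value of $Z$.

Let $\Delta_i=2^{i+4}$ for $0\le i\le n$. For $b\in\{0,1\}$, let $\xi_i^b(t)$ be the unique $z\equiv b\Delta_i\pmod{2\Delta_i}$ with
$$z-\Delta_i/2\le t<z+3\Delta_i/2 .$$
We use three facts.

- **(a)** $\xi_i^0$ and $\xi_i^1$ always differ by $\Delta_i$. They jump alternately, at the odd multiples of $\Delta_i/2$. Jumps over all $i$ and $b$ are therefore at least 8 apart.
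- **(b)** While $\xi_i^b=z$, and for 8 steps before and after, one function $\xi_{i+1}^{b'}$ equals $w=z-b\Delta_i$. Indeed, it equals $w$ on $[w-\Delta_i,w+3\Delta_i)$. The index $b'$ alternates at successive jumps of $\xi_i^b$.
- **(c)** Both functions $\xi_n^b$ are constant on $[0,T+2]$.

**The network for $\gamma<1$.** Put $\lambda=\beta^{2n+1}$, and take $n$ large enough that $\lambda\le1/2$. Node $Z$ has number 1 and height $2n+2$. Nodes $X_i^b$ and $Y_i^b$ have heights $2(n-i)+1$ and $2(n-i)+2$.

The node $X_n^b$ has one option, with target $\bot$ and reward $\xi_n^b(0)$. The node $Y_n^b$ has one option, with target $Z$, reward $(1-\lambda)\xi_n^b(0)$ and length 1, so its factor is $\lambda$. Every other option has length equal to the difference of heights, so its factor is 1.

The node $Z$ has options $j=0,\dots,31$, with target $X_0^{\lfloor j/16\rfloor}$ and reward $j\bmod16$. Its switches are $j\to j+1\pmod{32}$, with threshold 1.

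For $i<n$, write $\Delta=\Delta_i$. For each $b'\in\{0,1\}$ there are the following options and switches.

| Node | Option | Target | Reward | Entered from | Threshold |
|---|---|---|---|---|---|
| $X_i^b$ | probe$(b')$ | $Y_{i+1}^{b'}$ | $1-(1-\lambda)(2-b)\Delta-\lambda(3\Delta/2-2)$ | rest$(1-b')$ | $1$ |
| $X_i^b$ | rest$(b')$ | $X_{i+1}^{b'}$ | $b\Delta$ | probe$(b')$ | $2\Delta-1-\lambda$ |
| $Y_i^b$ | relay$(b')$ | $X_i^b$ | $1-(2-3\lambda/2)\Delta$ | rest$(1-b')$ | $1$ |
| $Y_i^b$ | rest$(b')$ | $Y_{i+1}^{b'}$ | $(1-\lambda)b\Delta$ | relay$(b')$ | $(1-\lambda)(2\Delta-1)$ |

**The run.** At time $t$, node $Z$ uses option $t\bmod32$. The nodes $X_i^b$ and $Y_i^b$ rest on the index $b'$ given by (b), except near a jump of $\xi_i^b$. If the jump is at time $t_0$, then $X_i^b$ fires at $t_0-2$ and $t_0-1$, and $Y_i^b$ fires at $t_0$ and $t_0+1$.

By (b), the target of a resting node is itself resting or in layer $n$, and it does not fire within one step of that time. The same holds for the target of $Z$. This gives (R1). Summing rewards along paths gives $v_t(X_i^b)=\xi_i^b(t)$ for resting nodes, and $v_t(Z)=t$. A resting $Y_i^b$ has value $(1-\lambda)z+\lambda t$, where $z$ is the value of $\xi_i^b$ when that rest began.

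We check (R2) for a period in which $\xi_i^b=z$, ending with the jump at $t_0=z+3\Delta/2$. The calculations also show that $v_t(X_i^b)\le\xi_i^b(t)+2$ and $v_t(Y_i^b)\le(1-\lambda)\xi_i^b(t)+\lambda t$ at all times. We use these bounds by downward induction on $i$.

*Node $X_i^b$.* By (a), its next probe has value at most $z+1+\lambda(t-t_0+2)$. By (b), equality holds at $t_0-2$ and $t_0-1$. The gain is therefore at most $1-\lambda$ before $t_0-2$, and exactly 1 at that time. At $t_0-1$, the node has value $z+1+\lambda$ and its next rest has value $z+2\Delta$. The gain again equals the threshold.

*Node $Y_i^b$.* While it rests before $t_0$, its value is at least $z-\lambda\Delta/2$. The gain of the relay is then at most $3-2(1-\lambda)\Delta<0$. At $t_0$, its value is $z+3\lambda\Delta/2$ and the gain is exactly 1. At $t_0+1$, its value is $z+3\lambda\Delta/2+1$, and its next rest has value $(1-\lambda)(z+2\Delta)+\lambda(t_0+1)$. The difference is $(1-\lambda)(2\Delta-1)$, as required.

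The gain of $Z$ is always 1. Hence (R2) holds with $\eta=\lambda$. By (a) and (b), the only firing node on a path from an abandoned target can be $Z$. There is none when the target was abandoned by $Z$ itself. This is (R3).

**The network for $\gamma=1$.** Put $\lambda=1$, omit the nodes $Y$, use unit lengths, and let every probe target $Z$. Since $v_t(Z)=t$, the calculation for $X_i^b$ is unchanged. Every simple cycle has the form $Z\to X_0\to\dots\to X_i\to Z$. Its reward is at most $(\Delta_i-1)+(3-3\Delta_i/2)<0$. ∎

Lemmas 2 and 3 give the other half of the dichotomy.

**Theorem 2.** *Fix $m\ge1$ and $\gamma\in(0,1]$, with $m\ge2$ or $\gamma=1$. For all large $n$, some matrix with $O(n)$ actions per agent and a unique optimal joint action has $D\ge2^n$.*

The same construction shows that the dependence on the horizon in Theorem 1 is nearly tight.

**Theorem 3.** *Let $m=1$, and let $H=1/(1-\gamma)$ be sufficiently large. Some matrix with $O(\log H)$ actions per agent has $D\ge H/(\log H)^{O(1)}$.*

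*Proof.* Take the matrix constructed above for $m=1$ and no discounting. It has $x=O(n)$ rows and integer losses at most $\Omega=2^nn^{O(1)}$. For $k\le T+1$, the proof of Lemma 2 shows that A's optimal action is unique after each core row. After $a^+$ or $*$, it is uniquely $*$. All Bellman comparisons with other actions therefore have margin at least 1.

Each comparison is between two plays whose losses vanish after $x+1$ rounds. Discounting lowers the cost of each by at most $(1-\gamma)x^2\Omega$. If $x^2\Omega<H$, induction on $k$ shows that the policies are unchanged. Take the largest such $n$. ∎

#### Evaluating the limit

**Theorem 4.** *Fix $m\ge1$ and rational $\gamma\in(0,1]$, with $m\ge2$ or $\gamma=1$. Deciding whether the limit cost from a given window is at most a given number is PSPACE-complete. For payoffs in $[0,1]$, it is PSPACE-hard even to distinguish limit cost at most $2^{-x}$ from limit cost at least $1/(30m^2)$.*

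*Proof.* The levels can be computed one after another in polynomial space. For hardness, we reduce from the truth of a quantified Boolean formula $Q_qz_q\cdots Q_1z_1\,\varphi$, which is PSPACE-complete [14].

**Step 1: a circuit on streams.** A *gate* stores a bit and has up to two inputs. On reading them it computes a *stage* $j$. The stage is 0 if the first input is 0 or absent, 1 if the inputs are $(1,0)$, and 2 if they are $(1,1)$. The gate's stream of bits satisfies $b(k)=F(b(k-1),j(k))$, where $j(k)$ is computed from the $k$th bits of its inputs.

Suitable functions $F$ give AND, NAND, a *toggle*, and a *latch*. A toggle flips its bit when its first input is 1. A latch copies its second input when its first is 1, and otherwise keeps its bit. We arrange gates in tiers, with inputs in the preceding tier, using AND gates as copies where needed.

A *source* $e_0$ in tier 0 has $b(0)=0$ and $F\equiv1$. Every other gate is initialized so that $b(0)=F(b(0),j(0))$, with toggles at 0.

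Let $z_i$ toggle on $e_{i-1}$, and let $e_i=e_{i-1}\wedge\neg z_i$. Then $z_i(k)$ is the $i$th lowest bit of $k$. Let $\psi_0=\varphi(z)$. For each $i$, latch $\psi_{i-1}$ whenever $z_i=0$. Let $\psi_i$ be the conjunction of this latch with $\psi_{i-1}$ if $Q_i=\forall$, and their disjunction otherwise.

Whenever the lowest $i$ bits of $k$ are all 1, $\psi_i(k)$ is the value of $Q_iz_i\cdots Q_1z_1\,\varphi$ at the remaining bits. This follows by induction, since the latch then holds $\psi_{i-1}(k-2^{i-1})$.

Finally, add a *yes* gate that copies $z_1\wedge\dots\wedge z_q\wedge\psi_q$, a *no* gate that copies $z_1\wedge\dots\wedge z_q\wedge\neg\psi_q$, and a constant *zero* gate. Exactly one of the yes and no gates ever reads a 1, and it first does so at $k=2^q-1$.

**Step 2: gates as nodes.** We attach the circuit to the counter. *Phase* $p$ consists of the times $t\ge0$ with $16p-7\le t\le16p+8$. During this phase, the *rail* $X_0^{p\bmod2}$ has value $16p$ and does not fire. The other rail has value at most $16p-14$ until the last time of the phase. At that time it has value $16p+16$ and does not fire.

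For each bit $b$, a gate has a *hold* option on each rail, with reward $b$. A gate with inputs also has a stage-1 option, with its first input as target and reward $b$. Its stage-2 option has its second input as target and reward $b+1$.

A gate in tier $i$ reads in phases $p\equiv i\pmod2$. Its hold option on the rail $X_0^{i\bmod 2}$ counts as stage 0. It has the following switches.

- From stage 0 to stage 1, and from stage 1 to stage 2, with threshold 1.
- From stage $j$ to the hold option for $b'=F(b,j)$ on the other rail, with threshold $16+b'-b-j$.
- From a hold option on the other rail to stage 0 with the same bit, with threshold 16.

Every gate starts by holding its initial bit on $X_0^0$. We number the gates after the counter, in order of tier, and give tier $i$ height $2n+2+i$. Lengths are chosen as before, so all new factors are 1. No new cycles arise.

While a gate reads, its inputs hold. The gain of each reading switch is therefore the input bit. The gate reaches its stage $j$ within two steps, and its value there is $16p+b+j$. At the last time of a phase, every gate changes rail with gain equal to its threshold. Before then, that gain falls short by at least 30. This gives (R2).

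An abandoned target is a rail or an input gate. In the latter case, the input's next path leads directly to a rail that is not firing. This gives (R3), and (R1) is clear.

By induction on $p$, a gate in tier $i$ stores $b(\max\{0,\lceil(p-i)/2\rceil\})$ in phase $p$. The initialization condition covers the phases before the first data arrive.

**Step 3: recording the answer.** Add a last, highest node $s_0$ with three options:

- *idle*, its initial option, with target the zero gate and reward $-\Lambda$;
- *accept*, with target the yes gate and reward 0;
- *reject*, with target the no gate and reward $-\Lambda$.

Its only switches lead from idle to accept, with threshold $\Lambda+1$, and from idle to reject, with threshold 1. All three targets have the same value until the yes or no gate enters stage 1. That gate then exceeds the zero gate by exactly 1, and $s_0$ fires. Conditions (R1)–(R3) still hold. A counter with polynomially large $n$ runs long enough for this to happen.

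Apply Lemma 2, and start from a regular window ending in $[s_0]$. Put $\Lambda'=C\beta^{d(s_0)}\Lambda$. Up to additive terms bounded independently of $\Lambda$, we have $r([\text{reject}])=\Lambda'$ and $P=3\Lambda'$. These bounds have polynomially many bits.

If the formula is true, then $V_{T+1}$ at the starting window is bounded independently of $\Lambda$, and so is the limit cost. If it is false, A plays $[\text{reject}]$ there at index $T+1$. That column has no other entry below $P$, and costs never increase. So A plays this row at every later level, and the limit cost is at least $r([\text{reject}])$.

Divide all losses by $\Omega=9m^2P$. A sufficiently large integer $\Lambda$ with polynomially many bits gives the stated gap. The matrix depends only on the network, $\eta$ and $\pi_0$, so it can be built in polynomial time. ∎

### 3.3 Growing Memory in a Fixed Game

By (1), exponential depth at fixed memory requires exponentially large integer payoffs. If the memory grows, neither the payoffs nor the number of actions need grow.

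**Theorem 5.** *For every $\gamma\in(0,1]$, there is one integer matrix with $D=2^{\Theta(m)}$ for all large odd $m$. If $\gamma$ is rational, deciding whether the limit cost in this matrix is zero from a given window, written out in full, is EXPTIME-complete.*

*Proof.* The upper bound on $D$ is (1). Each level can be computed in time polynomial in $x^m$, which gives membership in EXPTIME.

**The machine.** Alternating linear space equals deterministic time $2^{O(n)}$ [4], and so contains an EXPTIME-complete language. Fix a machine for such a language. By rotating a marked tape, we may make it a queue machine. In state $q$, it removes the front symbol $\sigma$ and uses one of two transitions $\delta_1(q,\sigma),\delta_2(q,\sigma)$ to choose a new state and a symbol to append. States are existential, universal or accepting, and the machine rejects by looping.

Padding allows the queue length $m+1$ to be any sufficiently large even number. We also include a separate routine that increments an $m$-bit counter in the queue and accepts on overflow.

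**The matrix.** A *cell* is a triple consisting of a state, a symbol and a parity bit. Let $u,w$ be cells of opposite parity. Let $F_j(u,w)$ be the cell given by $\delta_j(\text{state of }w,\text{symbol of }u)$, with parity opposite to that of $w$.

For each such pair there is an *exit* row $e$ and there are two *letter* rows $\ell_1,\ell_2$. We view $\ell_j$ as an edge from $w$ to $F_j(u,w)$. The *type* of the pair is that of the state of $w$. There is also a row $*$.

Choose an integer $E$ with $\gamma(E-4)>4$, and put $G=E+7$. There is a column for each row, and a column $\langle u,w\rangle$ for each pair. All losses are $6G$ except the following.

| Column | Rows and their losses |
|---|---|
| $\langle u,w\rangle$ | Its exit: $E+4$. Every letter from $p$ to $p'$: $G+\chi(p)-\chi(p')$, where $\chi(w)=1$, $\chi(u)=-1$, and $\chi=0$ elsewhere. |
| $*$ | $*$: $0$. Every exit: $E+1$. Every letter: $G$. |
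| $e$ | $e$: $E$. If accepting, $*$: $1$. If existential, $\ell_1,\ell_2$: $E-1$. If universal, $\ell_1$: $E-1$. |
| $\ell_1$ | $\ell_1$: $E-2$. If existential, $*$: $1$. If universal, $\ell_2$: $E-3$. |
| $\ell_2$ | $\ell_2$: $E-4$. $\ *$: $1$. |

In the last three lines, $e,\ell_1,\ell_2$ belong to the same pair. The unique best response to each row is its own column.

**Level 0 reads the queue.** Let $m\ge2G$ be odd. A window $h$ is *valid* if it consists of letters forming a walk $w_0,\dots,w_m$. It encodes the machine configuration whose queue holds the symbols of these cells and whose state is that of $w_m$. The letters $\ell_1,\ell_2$ of the pair $(w_0,w_m)$ lead to valid windows $h_1,h_2$, which encode the two successor configurations.

Against $h$, the losses in column $\langle u,w\rangle$ telescope to $mG+\chi(w_0)-\chi(w_m)$. This is $mG-2$ for $(u,w)=(w_0,w_m)$, and larger otherwise. Column $*$ totals $mG$. In any other column, all letters with loss below $6G$ start at cells of one parity, so the total is at least $6G\lfloor m/2\rfloor>mG$. Hence $g_0(h)=\langle w_0,w_m\rangle$.

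Suppose that from a valid window A plays an exit or $*$, and then only $*$. Each resulting window has $i<m$ letters forming a walk, at most one exit, and otherwise $*$'s. Column $*$ totals $iG$, plus $E+1$ if the exit is present. Every column $\langle u,w\rangle$ totals at least $iG-2+(E+4)$, which is more. Every other column totals at least $2iG$ if $i\ge2$, and at least $m-2$ if $i\le1$, which is again more. So both agents play $*$ in these windows at every level, at zero cost.

**Higher levels evaluate the machine.** For valid $h$, it follows that $f_0(h)=e$ and $V_0(h)=E$. For $k\ge1$, the row $f_k(h)$ must therefore have loss at most $E$ in column $f_{k-1}(h)$. Thus A's action at $h$ can change only along these arrows:

- accepting: $e\to*$;
- existential: $e\to\ell_1\to*$ or $e\to\ell_2\to*$;
- universal: $e\to\ell_1\to\ell_2\to*$.

Every row other than $*$ has all losses at least $E-4$, and $(1+\gamma)(E-4)>E$. Hence $f_k(h)=\ell_j$ forces $f_k(h_j)=*$. By induction on $k$, if $f_k(h)=*$, then the machine accepts from $h$ in fewer than $k$ steps.

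Conversely, suppose the machine accepts from $h$. We show that $f_D(h)=*$ by induction on the acceptance time. The successors needed for acceptance have limit cost zero. If $f_D(h)\ne*$, then following one more arrow, toward such a successor or to $*$, is a strict improvement against column $f_D(h)$. This contradicts $f_{D+1}=f_D$.

The limit cost is thus zero if the machine accepts, and at least $E-4$ otherwise. This proves hardness. The counting routine takes at least $2^m$ steps to accept from zero, so $D\ge2^m$. ∎

By the time hierarchy theorem, no polynomial-time algorithm evaluates this limit. The difficulty comes from the recursion: from every valid window, the optimal way to lead the level-0 teammate is one exit followed by $*$ forever.

### 3.4 Teammate Non-Determinism

Suppose that at every level, Agent B's chosen action is replaced by a uniformly random one with probability $\varepsilon<1$. As in [15], we measure loss from the best expected payoff. The expected payoffs are
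$$M'[a,b]=(1-\varepsilon)M[a,b]+\frac{\varepsilon}{y}\sum_{b'}M[a,b'].$$
This transformation preserves B's best responses to every window, and B's realized actions never affect the window. The recursion for $M$ with noise is therefore the recursion for $M'$ without noise.

The map $M\mapsto M'$ preserves row means, so it is invertible. Theorems 1–5 thus hold for every fixed $\varepsilon<1$, with conditions on payoffs read as conditions on expected payoffs. The complexity statements require $\varepsilon$ to be rational.

## 4 Related Work

The model and the question come from Stone, Kaminka and Rosenschein [15], whose algorithm computes what we call level 1. The journal version [16] shows that this is NP-hard when the memory is part of the input. Agmon and Stone [2] extend leading to larger teams. The closest work on depth is that of Agmon, Barrett and Stone [1]. Their linear bound parallels the case $\gamma=0$ here, and our results show what changes when the nested models plan ahead.

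Recursive models of other agents have a long history [17, 10], as does level-$k$ reasoning in economics [11]. Yoshida, Dolan and Friston [19] use a hierarchy of far-sighted value functions to model theory of mind. Cui et al. [5] train level-$k$ policies for cooperative play, and Gill and Rosokha [9] measure level-$k$ reasoning about repeated-game strategies. The notion of a far-sighted hierarchy is therefore not ours. Our contribution is the analysis of its depth and its limit over a best-response teammate.

Our recursion is also a form of alternating policy optimization [12], related to agent-by-agent policy iteration [3]. For a single agent, Ye [18] proved that policy iteration is strongly polynomial at a fixed discount factor. Without that restriction, exponential lower bounds are due to Friedmann [8] for games, Fearnley [6] for Markov decision problems, and Zhong and Ye [20] for deterministic ones. Fearnley and Savani [7] combine a clock with circuits to prove PSPACE-completeness for the simplex method.

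We borrow the general plan of counters and clocked circuits from this literature. Those constructions choose the states, transitions and initial policy. In our setting only a payoff matrix can be chosen, and the initial policy is dictated by it. Theorem 1 shows that this restriction can rule out long runs. The counting step in its proof is a version of a lemma of Goemans that appears in Radzik's work [13].

## 5 Conclusion and Future Work

We have determined, for every fixed memory and discount factor, whether far-sighted recursive modeling of a best-response teammate always stabilizes after polynomially many levels. Apart from the myopic case, it does so exactly when the teammate remembers one action and the future is discounted. In the remaining cases the limit is PSPACE-complete to evaluate, and with growing memory it is EXPTIME-complete for one fixed game.

Several questions remain. We do not know the best power of $x$ in Theorem 1. The matrix of Theorem 5 relies on exact cancellation along the window, so generic fixed games may have smaller depth. Finally, each level in our model is certain that its partner is exactly one level below. Allowing uncertainty about the partner's level would bring the analysis closer to the conditions of real ad hoc teams.
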